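# The Global Optimum of Auto-Encoding Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

We study auto-encoding sequential Monte Carlo (AESMC), which learns a model and a proposal by maximizing the expected logarithm of the sequential Monte Carlo (SMC) likelihood estimate. This lower bound can rarely be made tight, and we determine what maximizing it achieves instead. For any model, the number of particles needed for a nearly tight bound is governed by the posterior spread of the log ratio between filter and smoother. In a $d$-dimensional linear Gaussian model the threshold is $\exp(\Theta(\sqrt d))$. Below the threshold, in a broad class of high-dimensional models, the optimal gap with $K$ particles and $T$ steps converges to the universal value $(T-1)(1-1/K)$. The optimal proposal is asymptotically unique and explicit, and its divergence from the posterior grows linearly in $K$. Training with more particles therefore harms the proposal even under exact optimization. Testing with more particles than were used in training makes both the bound and the samples worse.

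## 1 Introduction

We build on the analysis of AESMC by Le et al. (2018). The same evidence lower bound (ELBO) was introduced by Maddison et al. (2017) and Naesseth et al. (2018). Le et al. prove that, with $K>1$ particles, it is tight only if every intermediate target is a marginal of the posterior. Filtering distributions rarely have this property. They also observe that training with more particles gives worse proposals, which they and Rainforth et al. (2018) attribute to noisy gradients.

This leaves open the question that motivates their analysis: when the bound cannot be tight, what is its maximum, and which proposal attains it? Later work changes the gradient estimator (Tucker et al., 2019; Corenflos et al., 2021) or the intermediate targets (Lawson et al., 2022). Finite-particle guarantees for SMC treat the proposal as given (Huggins & Roy, 2019; Golowich et al., 2026). For a fixed model and $K\to\infty$, the asymptotic variance formula (Doucet & Johansen, 2009) is minimized by proposing from the posterior, which suggests that the posterior is what AESMC aims at. To our knowledge, the optimum at finite $K$ has not been identified outside the tight case.

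In this work we characterize, for arbitrary models, how many particles make the optimized bound nearly tight. We then solve the optimization problem when there are too few particles for this, as is typical in high dimension. In that regime resampling keeps a single particle, and the optimal proposal anticipates this: it is the distribution whose best-of-$K$ sample follows the posterior. The resulting damage to the proposal is a property of the objective, so better optimization cannot remove it.

As in Proposition 2 of Le et al., the observations are fixed and the proposals are unrestricted. One particle then suffices for a tight bound, so the optimal gap measures the cost of resampling. It does not measure the benefit of resampling within a restricted family. Our lower bounds hold for every family.

## 2 Background

### 2.1 State-Space Models

Fix observations $y_{1:T}$ with $T\ge2$. Let $\gamma_t(x_{1:t})=p_\theta(x_{1:t},y_{1:t})$, $\gamma_0=1$ and $Z=p_\theta(y_{1:T})$. We write $p=\gamma_T/Z$ for the posterior, $p(x_{1:t})$ for its marginals and $p_t(x_t\mid x_{1:t-1})$ for its conditionals. All these densities are assumed positive and finite. Define the *score*

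$$S_t(x_{1:t}):=\log\frac{\gamma_t(x_{1:t})}{Z\,p(x_{1:t})}=-\log p_\theta(y_{t+1:T}\mid x_{1:t},y_{1:t}).$$

Up to a constant, this is the log ratio of the filtering density to the smoothing density. We have $S_0=-\log Z$ and $S_T=0$. The condition of Le et al. on the intermediate targets says that every $S_t$ is constant. Our general results use only the first expression for $S_t$, so they also cover non-Markov models and learned intermediate targets.

### 2.2 Sequential Monte Carlo

A *proposal* $q$ is a sequence of positive conditional densities $q_t(x_t\mid x_{1:t-1})$. At step $t$, each of $K$ particles independently picks a parent according to the normalized weights $\bar w_{t-1}$ and extends the parent's path using $q_t$. It then receives the weight

$$w_t=\frac{\gamma_t}{\gamma_{t-1}q_t}=r_t\,e^{S_t-S_{t-1}},\qquad r_t:=\frac{p_t}{q_t}.$$

Let $\hat Z_t=\prod_{s\le t}\frac1K\sum_kw_s^k$. The *output* of SMC is one final path drawn according to $\bar w_T$. AESMC maximizes $\mathbb E\log\hat Z_T$. We define the gap and the optimal gap by

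$$G_K(q):=\log Z-\mathbb E\log\hat Z_T,\qquad G_K^*:=\inf_qG_K(q).$$

Note that $G_1(q)=\mathrm{KL}(q\,\|\,p)$.

### 2.3 Best-of-$K$ Selection

Suppose that, for $t<T$, the score has a continuous distribution under $p_t(\cdot\mid x_{1:t-1})$. Its *rank* $F_t(x_{1:t})$ is this distribution function evaluated at $S_t(x_{1:t})$. Under $p$, the ranks are independent and uniform. For $\alpha>0$, let $p^{(\alpha)}$ be the law with conditionals

$$p_t^{(\alpha)}=\alpha F_t^{\alpha-1}p_t\quad(t<T),\qquad p^{(\alpha)}_T=p_T.$$

The highest-scoring of $K$ independent draws from $p_t^{(\alpha)}$ has law $p_t^{(K\alpha)}$. This calculation, and the constant $1-1/K$ that it produces, are familiar from best-of-$n$ sampling (Beirami et al., 2025). The idea of training a distribution for the selection later applied to it appears in Balashankar et al. (2024).

## 3 The Optimal Gap

In this section we determine $G_K^*$. Proofs are in Appendix B. Limits are taken along sequences of models with $T$ fixed, and $K$ may vary along the sequence.

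### 3.1 Particles Needed for a Tight Bound

**Theorem 1.**

**(a)** *Suppose there are intervals $I_t$ of length $\Delta$ with $p(S_t\in I_t\text{ for all }t<T)\ge1-\eta$, where $\eta<1/e$. Then, with $B=Te^{\Delta}$,*
$$G_K^*\le-\log(1-e\eta)+\frac{TB(1+\log B)}{K}.$$

**(b)** *Conversely, suppose $K\ge2$ and $G^*_K\to0$. Then, for every $t<T$ and every sequence $\omega\to\infty$, there are intervals $I_t$ of length $\log K+\omega$ with $p(S_t\in I_t)\to1$.*

The two parts match up to an additive $\log\log K$ and an arbitrarily slowly diverging term. Exact tightness requires the scores to be constant. Approximate tightness requires them to lie, under the posterior, in windows of width $\log K$.

The location of the windows plays no role. In contrast, the sample size for importance sampling is governed by the mean of the log density ratio (Chatterjee & Diaconis, 2018). The reason for the difference is that a learned proposal can avoid regions which the filter favors and the posterior does not.

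### 3.2 The Gap Below the Threshold

In high dimension the score aggregates many coordinates and is widely spread.

**Definition 1.** A model is *$\delta$-diffuse* if, for all $t<T$ and $x_{1:t-1}$, the law of $S_t$ under $p_t(\cdot\mid x_{1:t-1})$ has density at most $\delta$. A *diffuse sequence* is a sequence of $\delta$-diffuse models with $\delta\to0$ and $\max_t\mathrm{Var}_p(S_t)\le\delta^{-c}$ for a constant $c>0$.

**Theorem 2.**

**(a)** *In a $\delta$-diffuse model with $\delta\le1/2$ and $K\ge2$, put $\tau=\delta\log(K/\delta)$. Every proposal satisfies*
$$G_K(q)\ge(T-1)\left(1-\frac1K\right)-20\,T\tau^{1/3}.$$

**(b)** *Along a diffuse sequence, $G_K^*\le(T-1)(1-1/K)+o(1)$ uniformly in $K$.*

*In particular, along a diffuse sequence with $\delta\log K\to0$,*
$$G_K^*=(T-1)\left(1-\frac1K\right)+o(1).$$

Each resampling step thus costs $1-1/K$ nats, whatever the model, and the limiting bound loosens as particles are added. For $T=2$ this is also the exact worst case over all models with a continuously distributed score (Appendix A).

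The result is favorable for model learning. If a family of models satisfies Definition 1 with common $\delta$ and $c$, and $\delta\log K\to0$, then the optimal gap is asymptotically constant over the family. A joint maximizer of the ELBO therefore attains the maximum log likelihood up to $o(1)$, although the bound is not tight.

## 4 Implications on the Proposals

We call a sequence of proposals *near-optimal for $K$* if $G_K(q)-G_K^*\to0$. Proofs for this section are in Appendix C.

### 4.1 The Optimal Proposal

Define $q^*:=p^{(1/K)}$, so that for $t<T$

$$q_t^*(x_t\mid x_{1:t-1})=\frac1K\,F_t(x_{1:t})^{1/K-1}\,p_t(x_t\mid x_{1:t-1}).$$

**Theorem 3.** *Consider a diffuse sequence with $K\ge2$ and $\delta\log K\to0$, and let $q$ be near-optimal for $K$. Then:*

1. *For every $t<T$, $q_t/q_t^*\to1$ in $p$-probability.*
2. *The total variation (TV) distance between the law of the SMC output and $p$ tends to zero.*
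3. *If $K$ is fixed, then also $q_T/q_T^*\to1$ in $p$-probability, and $\mathrm{TV}(q,q^*)\to0$.*

The optimal proposal is far from the posterior:

$$\mathrm{KL}(q^*\,\|\,p)=(T-1)(K-1-\log K).$$

It also wastes nearly all of its particles. The set $\{F_t>\epsilon\}$ has posterior probability $1-\epsilon$, yet it receives on average $K(1-\epsilon^{1/K})\le\log(1/\epsilon)$ particles. However large $K$ is, fewer than five particles per step, on average, land in a set holding 99% of the posterior.

Weight collapse in high dimension is well known for standard proposals (Bengtsson et al., 2008). Theorem 3 shows that the optimal proposal does not prevent it. The proposal instead arranges for the one surviving particle to be a posterior sample.

A weaker conclusion holds without optimality, and hence for restricted families.

**Proposition 1.** *Along a diffuse sequence with $K\ge2$ and $\delta\log K\to0$, any proposals with bounded gap satisfy*
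$$\log\mathbb E_q\big[(p/q)^2\big]\ge(T-1)\log K-2G_K(q)-o(1).$$

### 4.2 Training & Testing with Different Numbers of Particles

**Proposition 2.** *Fix $K,K'\ge1$. Along a diffuse sequence, let $q$ be near-optimal for $K$, and run SMC with $K'$ particles. The TV distance between the law of the output and $p^{(K'/K)}$ tends to zero, and*
$$\liminf G_{K'}(q)\ge(T-1)\left(\log\frac{K'}{K}+\frac{K-1}{K'}\right).$$

Three cases are of interest.

- **$K'=1$.** Every near-optimal proposal has $\mathrm{KL}(q\,\|\,p)\ge(T-1)(K-1-\log K)-o(1)$.
- **$K'>K$.** The right-hand side exceeds $(T-1)(1-1/K)$, and the output is no longer a posterior sample. Le et al. (2018, Section 4) expect additional test particles always to help. In this regime they hurt.
- **$K=1$.** Here $q$ approximates the posterior, which is also the maximizer of the importance sampling ELBO used for $q$ in the alternating scheme of Le et al. SMC then loses at least $\log K'$ nats per resampling step, compared with the optimal $1-1/K'$.

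## 5 Linear Gaussian State Space Model

Consider the $d$-dimensional version of the model used by Le et al., with $\theta_1\theta_2\neq0$ and $s>0$:

$$x_1\sim\mathrm{Normal}(0,I_d),\qquad x_t\sim\mathrm{Normal}(\theta_1x_{t-1},I_d),\qquad y_t\sim\mathrm{Normal}(\theta_2x_t,s^2I_d).$$

**Corollary 1.** *Fix $T,\theta_1,\theta_2,s$, and let $d\to\infty$ with any observations satisfying $\sum_t\|y_t\|^2=O(d)$. These models form a diffuse sequence with $\delta=\Theta(d^{-1/2})$. For $K\ge2$, we have $G_K^*\to0$ if and only if $\log K/\sqrt d\to\infty$.*

The proof is in Appendix D. Combined with the earlier results, it gives the following.

| Particles | Optimal gap | Near-optimal proposal |
|---|---|---|
| $K=1$ | $0$ | the posterior |
| $K\ge2$, $\log K\ll\sqrt d$ | $(T-1)(1-1/K)+o(1)$ | $p^{(1/K)}$, in the sense of Theorem 3 |
| $\log K\asymp\sqrt d$ | bounded away from $0$, at most $T-1+o(1)$ | not determined here |
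| $\log K\gg\sqrt d$ | $o(1)$ | a truncated posterior suffices |

The KL divergence between smoother and filter is of order $d$. The bound therefore becomes tight with far fewer particles than reweighting one into the other would need. The scalar experiments of Le et al. lie outside this asymptotic regime.

## 6 Conclusions

We have characterized the global optimum of the AESMC objective. Theorem 1 gives the number of particles at which the bound can be made nearly tight. Theorems 2 and 3 show that, in diffuse models well below this number, the gap is universal and the learned proposal inverts best-of-$K$ selection. Such a proposal is accurate only inside the sampler for which it was trained. To obtain a tight bound with moderately many particles, one must change the intermediate targets, and Theorem 1 says how accurate they need to be.

## References

- A. Balashankar et al. InfAlign: Inference-aware language model alignment. arXiv:2412.19792, 2024.
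- A. Beirami et al. Theoretical guarantees on the best-of-n alignment policy. *ICML*, 2025.
- T. Bengtsson, P. Bickel, and B. Li. Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. *IMS Collections*, 2008.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.
- A. Corenflos, J. Thornton, G. Deligiannidis, and A. Doucet. Differentiable particle filtering via entropy-regularized optimal transport. *ICML*, 2021.
- P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.
- A. Doucet and A. M. Johansen. A tutorial on particle filtering and smoothing: Fifteen years later. *Handbook of Nonlinear Filtering*, 2009.
- N. Golowich et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
- J. H. Huggins and D. M. Roy. Sequential Monte Carlo as approximate sampling. *Bernoulli*, 2019.
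- D. Lawson, A. Raventós, A. Warrington, and S. Linderman. SIXO: Smoothing inference with twisted objectives. *NeurIPS*, 2022.
- T. A. Le, M. Igl, T. Rainforth, T. Jin, and F. Wood. Auto-encoding sequential Monte Carlo. *ICLR*, 2018.
- C. J. Maddison et al. Filtering variational objectives. *NeurIPS*, 2017.
- C. A. Naesseth, S. W. Linderman, R. Ranganath, and D. M. Blei. Variational sequential Monte Carlo. *AISTATS*, 2018.
- T. Rainforth et al. Tighter variational bounds are not necessarily better. *ICML*, 2018.
- G. Tucker, D. Lawson, S. Gu, and C. J. Maddison. Doubly reparameterized gradient estimators for Monte Carlo objectives. *ICLR*, 2019.

## A Particle Masses

A superscript $k$ denotes evaluation at the path of particle $k$. Generation $0$ is a single root with $\bar w_0=\hat Z_0=1$. Let $\mathcal H_t$ be the history up to generation $t$, before it is resampled. Given $\mathcal H_{t-1}$, the $K$ new particles, together with their parent indices, are i.i.d. Define the *masses*

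$$m_t^k:=\hat Z_t\,\bar w_t^k\,e^{-S_t^k}/Z,\qquad M_t:=\sum_km_t^k.$$

Then $M_0=1$ and $M_T=\hat Z_T/Z$. If $a$ is the parent of particle $k$, the definition of $w_t$ gives

$$m_t^k=\frac{m_{t-1}^a}{\bar w_{t-1}^a}\cdot\frac{r_t^k}{K},\qquad \bar w_t^k\propto m_t^ke^{S_t^k}.\tag{1}$$

Consequently, for any $h\ge0$,

$$\mathbb E\big[Km_t^k\,h(a,x_t^k)\mid\mathcal H_{t-1}\big]=\sum_jm_{t-1}^j\int h(j,x)\,p_t(x\mid x^j_{1:t-1})\,dx.\tag{2}$$

For a set $A$ of paths, $M_t(A):=\sum_km_t^k\,p(A\mid x_{1:t}^k)$ is therefore a martingale. This is the standard Feynman–Kac martingale (Del Moral, 2004). With $\varphi(z):=z-1-\log z\ge0$, we have $G_K(q)=-\mathbb E\log M_T=\mathbb E\varphi(M_T)$. We write $\bar r_T=\frac1K\sum_kr_T^k$.

**Lemma 1.** *For each $1\le t<T$, let $j(t)$ be a particle whose score is at least that of every particle of generation $t$ chosen as a parent. Then*
$$M_T\ge\bar r_T\prod_{t<T}\frac{r_t^{j(t)}}{K}.$$

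*Proof.* For any chosen parent $a$,
$$m_t^a/\bar w_t^a=\hat Z_te^{-S_t^a}/Z\ge\hat Z_te^{-S_t^{j(t)}}/Z\ge m_t^{j(t)}.$$
By (1), $m_{t+1}^k\ge m_t^{j(t)}r_{t+1}^k/K$ for all $k$. Iterate, and sum over the last generation. ∎

For $T=2$ and $q=q^*$, the lemma gives $M_2\ge(\max_kF_1^k)^{1-1/K}$. This maximum is uniform, so $G_K(q^*)\le1-1/K$ whenever $S_1$ is continuously distributed.

## B Proofs for The Optimal Gap

### B.1 Proof of Theorem 1(a)

Start with the set of paths satisfying $S_t\in I_t$ for all $t<T$. For $t=T-1,\dots,1$ in turn, delete every path whose prefix $x_{1:t}$ gives the current set conditional probability below $1/T$. Each round multiplies the probability of the complement by at most $(1-1/T)^{-1}$. The final set $E$ thus has $v_0:=p(E)\ge1-e\eta$.

Let $v_t=p(E\mid x_{1:t})$. The rounds after round $t$ delete whole subtrees, so $v_t\in\{0\}\cup[1/T,1]$ for $1\le t<T$. Moreover, $v_t>0$ implies $S_t\in I_t$.

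Run SMC with $q=p(\cdot\mid E)$, for which $r_t=v_{t-1}/v_t$. We have $M_0(E)=v_0$ and $M_T(E)=M_T$. By (1), the ratio $X=M_t(E)/M_{t-1}(E)$ is an average of $K$ conditionally i.i.d. copies of
$$\frac{m_{t-1}^av_{t-1}^a}{\bar w_{t-1}^aM_{t-1}(E)}.$$
This variable has mean one and is proportional to $v_{t-1}^ae^{-S_{t-1}^a}$. Hence it lies in $[1/B,B]$, and $\mathbb E(X-1)^2\le B/K$.

For $z\ge1$ we have $\varphi(z)\le(z-1)^2/2$. For $z<1$,
$$\frac{\varphi(z)}{(1-z)^2}=\sum_{j\ge0}\frac{(1-z)^j}{j+2}\le\frac12+\log\frac1z.$$
Therefore $-\mathbb E\log X=\mathbb E\varphi(X)\le B(1+\log B)/K$. Summing over $t$ proves the bound for this $q$.

It remains to make $q$ positive. Put $q_t=p_t$ where $v_{t-1}=0$, and let $q_t^\epsilon=(1-\epsilon)q_t+\epsilon p_t$. As $\epsilon\to0$, the density of the whole run and the value of $M_T$ converge pointwise on the support of the run under $q$. All ratios $p_t/q_t^\epsilon$ are at least $\min(v_0,1/T)$, so Lemma 1 bounds $\log M_T$ below uniformly in $\epsilon$. Fatou's lemma gives $\limsup_{\epsilon\to0}G_K(q^\epsilon)\le G_K(q)$. ∎

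### B.2 Proof of Theorem 1(b)

Choose proposals with $\mathbb E\varphi(M_T)\to0$. Then $M_T\to1$ in probability. Since $\mathbb EM_T=1$, it converges in $L^1$, and by the martingale property so does every $M_s$.

Put $\Delta=\log K+\omega$ and suppose the conclusion fails. Along a subsequence, for some $\eta>0$, every interval of length $\Delta$ has probability at most $1-2\eta$. Let $u$ be an $\eta$-quantile of $S_t$. Then $A=\{S_t\le u\}$ and $A'=\{S_t>u+\Delta\}$ both have posterior probability at least $\eta$.

We claim that, for each $s\le t$, the event $\min(M_s(A),M_s(A'))\ge b_s:=\eta/12^s$ has probability bounded away from zero. This is clear for $s=0$.

Suppose the event holds at $s-1$, and also that $\mathbb E[M_s;M_s>2\mid\mathcal H_{s-1}]\le b_s$. The latter fails with vanishing probability. Split the new particles into two groups, each of size at least $K/3$. The contribution $H$ of the first group to $M_s(A)$ satisfies $H\le M_s$ and has conditional mean at least $4b_s$. Thus
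$$4b_s\le b_s+2\,\mathbb P(H\ge b_s\mid\mathcal H_{s-1})+b_s,$$
so $H\ge b_s$ with conditional probability at least $b_s$. The same holds, independently, for the second group and $A'$. This proves the claim.

Let $\mathcal E$ be the event of the claim at $s=t$, intersected with $\{M_t\le2\}$. Its probability is bounded away from zero. On $\mathcal E$, (1) shows that the particles in $A$ have total normalized weight at most $2e^{-\Delta}/b_t$. Let $\mathcal E'\subset\mathcal E$ be the event that, in addition, one of them is chosen as a parent. Then $\mathbb P(\mathcal E')\le2e^{-\omega}/b_t\to0$. However,
$$\mathbb E[M_{t+1};\mathcal E']\ge\mathbb E[M_{t+1}(A);\mathcal E]=\mathbb E[M_t(A);\mathcal E]\ge b_t\,\mathbb P(\mathcal E).$$
This contradicts $M_{t+1}\to1$ in $L^1$. ∎

### B.3 Proof of Theorem 2(a)

Since the gap is nonnegative, we may assume $\tau\le1$. Note that $\delta\le\tau$. To break ties between weights, append to each $x_t$ an independent uniform coordinate under both $p$ and $q$. This changes no weight.

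Call a particle *live* if $\bar w_t^k\ge\delta/K^2$. The heaviest particle is always live, and so is the root. Define
$$N_0=1,\qquad N_t=\sum_{k\text{ live}}m_t^k+\delta M_t\quad(0<t<T),\qquad N_T=M_T.$$
With $\rho_t=N_t/N_{t-1}$, we have $\log M_T=\sum_t\log\rho_t$.

Fix $t$ and condition on $\mathcal H_{t-1}$. Let $R^k=Km_t^k/N_{t-1}$. Let $\hat R^k$ equal $R^k$ if the parent of $k$ is live, and zero otherwise. By (2),
$$\mathbb ER^k\le1/\delta,\qquad\mathbb E\hat R^k\le1,\qquad\mathbb E[\hat R^k;S_t^k\in J]\le\delta|J|,\tag{3}$$
where the last bound holds for $t<T$ and any interval $J$.

Let $\mathcal G_t$ be the event that all chosen parents are live and all $\hat R^k\le K/\delta$. Union bounds and Markov's inequality give $\mathbb P(\mathcal G_t^c)\le2\delta$. We first treat $t<T$.

**Near ties carry little mass.** By (1), the variables $V^k=\log R^k+S_t^k$ equal the log weights up to a common constant. Define
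$$D_t=\frac1K\sum_k\hat R^k\Big(\delta+\mathbf 1\Big\{R^k\le\tfrac K\delta,\ \big|V^k-\max_{j\ne k}V^j\big|\le\log\tfrac{K^2}{\delta}\Big\}\Big).$$
Indicator terms with $R^k<\delta$ contribute at most $\delta$ in total. In the remaining ones, $S_t^k$ lies in an interval determined by the other particles, of length $5\log K+4\log(1/\delta)$. By independence and (3),
$$\mathbb ED_t\le2\delta+5\tau\le7\tau.$$

Let $Y_t$ be the value of $\hat R^k/K$ at the heaviest particle. If several particles are live, each satisfies the second condition in the indicator. Hence, on $\mathcal G_t$,
$$Y_t\le\rho_t\le Y_t\,\mathbf 1\{\text{exactly one particle is live}\}+D_t.\tag{4}$$

**The heaviest particle.** Let $U^k$ be the probability that an independent new particle would be lighter than particle $k$. The $U^k$ are i.i.d. uniform. Put $\xi_t=(\max_kU^k)^{K-1}$. Given particle $k$, it is the heaviest with probability $(U^k)^{K-1}$. Therefore
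$$\mathbb E[Y_t/\xi_t]=\frac1K\sum_k\mathbb E\hat R^k\le1.\tag{5}$$
The variable $\xi_t$ is a uniform variable raised to the power $1-1/K$. Put $b=\tau^{2/3}\ge\delta$. Since $\log(1+z)\le\sqrt z$,
$$\mathbb E\log(\xi_t+b)\le-\Big(1-\frac1K\Big)+\int_0^1\sqrt{b/u}\,du=-\Big(1-\frac1K\Big)+2\tau^{1/3}.\tag{6}$$

**Combining the estimates.** Define $\Lambda_t=\rho_t/(\xi_t+b)$ for $t<T$, and $\Lambda_T=\rho_T=\frac1K\sum_kR^k$. For every $t\le T$, (3)–(5) give
$$\mathbb E[\Lambda_t;\mathcal G_t]\le1+7\tau^{1/3},\qquad\mathbb E\Lambda_t\le2/\delta^2.$$
From $\log^+z\le3\log(1/\delta)+\delta^3z$ we obtain $\mathbb E[\log^+\Lambda_t;\mathcal G_t^c]\le8\tau$. On $\mathcal G_t$, write $\log\Lambda_t=\Lambda_t-1-\varphi(\Lambda_t)$. Then
$$\mathbb E\log\Lambda_t\le7\tau^{1/3}+2\delta+8\tau-\mathbb E[\varphi(\Lambda_t);\mathcal G_t].$$
Add (6), remove the conditioning and sum over $t$. All the logarithms have integrable positive parts, so
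$$G_K(q)\ge(T-1)\Big(1-\frac1K\Big)-20T\tau^{1/3}+\sum_{t=1}^T\mathbb E[\varphi(\Lambda_t);\mathcal G_t].\tag{7}$$
The last sum is nonnegative. ∎

### B.4 Proof of Theorem 2(b)

The case $K=1$ is trivial. If $\log K>\delta^{-c}$, Chebyshev's inequality and Theorem 1(a) with $\Delta=\delta^{-c}/2$ give $G_K^*=o(1)$. So assume $K\ge2$ and $\log K\le\delta^{-c}$. Take $\delta$ small, and put $\ell=\log(1/\delta)$ and $\Gamma=\delta^{-(2T+c+1)}$. Implied constants depend only on $T$ and $c$.

**The proposal.** We modify the lower tail of $q^*$. Let $Y$ have distribution function $u^{1/K}$ on $[0,1]$, and generate $F$ as follows:

- if $Y>\delta$, put $F=Y$;
- if $\Gamma^{-2}<Y\le\delta$, draw $F$ uniformly from $(e^{-\Gamma},\delta]$;
- if $Y\le\Gamma^{-2}$, draw $F$ uniformly from $[0,e^{-\Gamma}]$.

Let $\psi$ be the density of $F$. Set $q_t=\psi(F_t)p_t$ for $t<T$, and $q_T=p_T$. We may regard each particle's rank as generated from its own copy $Y_t^k$ of $Y$, independently of its parent.

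Call a particle *discarded* in the third case, and *regular* otherwise. The second case has probability $\frac1K\int_{\Gamma^{-2}}^\delta u^{1/K-1}du$, and this integral lies in $[\delta/2,2\log\Gamma]$. It follows that
$$\delta^2\le r_t/K\le2\quad\text{(regular)},\qquad e^{-\Gamma}\le r_t\le\Gamma^2e^{-\Gamma}\quad\text{(discarded)}.\tag{8}$$
A generation has no regular particle with probability $\Gamma^{-2}$. Its expected number of regular particles is $K(1-\Gamma^{-2/K})\le2\log\Gamma$.

**Discarded particles are not resampled.** Let $\mathcal A$ be the event that no discarded particle is ever chosen as a parent. We show that $\mathbb P(\mathcal A^c)=o(1/\Gamma)$.

Let $c_t=\mathbb E_pS_t$. Call $x_{1:t}$ *typical* if
$$|S_t-c_t|\le\Gamma/8\quad\text{and}\quad p(S_{t+1}\le c_{t+1}+\Gamma/8\mid x_{1:t})\ge1/2.$$
By the inequalities of Chebyshev and Markov, atypical prefixes have posterior probability $O(\delta^{-c}\Gamma^{-2})$. In particular, the root is typical.

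Call a particle *clean* if it and all its ancestors other than the root are regular. By (8), the regular children of any particle have intensity at most $\delta^{-2}p_t$. By induction, the clean particles of generation $t$ have intensity at most $\delta^{-2t}p(x_{1:t})$. The probability that some clean particle is atypical is therefore $O(\delta^{-2T-c}\Gamma^{-2})=O(\delta/\Gamma)$.

Suppose that all parents of generation $t$ are typical and that this generation contains a typical regular particle. A discarded particle has rank below $1/2$, and hence $S_t\le c_t+\Gamma/8$. By (8), its weight is at most $\Gamma^2e^{-\Gamma/2}/(K\delta^2)$ times that of the typical regular particle. Some discarded particle is then chosen with probability at most $K\Gamma^2\delta^{-2}e^{-\Gamma/2}=o(1/\Gamma)$. Induction on $t$ gives $\mathbb P(\mathcal A^c)=o(1/\Gamma)$.

**Regular particles share a parent.** Let $Y_t^*$ and $Y_t^{**}$ be the largest and second largest of the $Y_t^k$. Then $Y_t^*$ is uniform, and for $v\le u$,
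$$\mathbb P(Y_t^{**}\le v\mid Y_t^*=u)=(v/u)^{1-1/K}\ge v/u.$$
Hence the event $\mathcal C_t=\{Y_t^*>2\sqrt\delta,\ Y_t^{**}\le Y_t^*-\sqrt\delta\}$ fails with probability $O(\ell\sqrt\delta)$.

Suppose that $\mathcal C_t$ holds and that the regular particles of generation $t$ share a parent, as they do for $t=1$. The highest rank exceeds all others by at least $\sqrt\delta$. Rank is $\delta$-Lipschitz in the score, so every other regular particle has a score lower by at least $\delta^{-1/2}$. By (8), its normalized weight is at most $2\delta^{-2}e^{-1/\sqrt\delta}$. The expected number of regular children of all such particles is at most $(2\log\Gamma)^2\cdot2\delta^{-2}e^{-1/\sqrt\delta}=O(\delta)$.

Let $\mathcal B$ be the event that, for every $t<T$, $\mathcal C_t$ holds and the regular particles share a parent. Induction on $t$ gives $\mathbb P(\mathcal A\setminus\mathcal B)=O(\ell\sqrt\delta)$.

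**The gap.** On $\mathcal A$, apply Lemma 1 with $j(t)$ the highest-scoring regular particle. This gives $-\log M_T\le2T\ell$ on $\mathcal A$, and
$$-\log M_T\le\Big(1-\frac1K\Big)\sum_{t<T}\log\frac1{Y_t^*}\quad\text{on }\mathcal A\cap\mathcal B.$$
On $\mathcal A^c$, take $j(t)$ to be the highest-scoring particle overall, which gives $-\log M_T\le T(\Gamma+\log K)\le2T\Gamma$. Since $\mathbb E\log(1/Y_t^*)=1$,
$$G_K(q)\le(T-1)\Big(1-\frac1K\Big)+O(\ell^2\sqrt\delta)+2T\Gamma\cdot o(1/\Gamma).\qquad∎$$

## C Proofs for Implications on the Proposals

We keep the notation and tie-breaking coordinates of B.3. The *greedy sampler* draws $K$ independent extensions of its current path from $q_t$, and keeps the heaviest when $t<T$. Let $X_{1:T-1}$ be the path it keeps, and $\hat q$ the law of this path.

Let $U_t(x_{1:t})$ be the probability that a draw from $q_t(\cdot\mid x_{1:t-1})$ is lighter than $x_t$, and put $W_t=U_t^K$. Then
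$$\hat q_t=KW_t^{1-1/K}q_t.\tag{9}$$
Here $W_t$ is the probability that a draw from $\hat q_t$ is lighter than $x_t$. It is uniform under $\hat q$.

**Lemma 2.** *Along a diffuse sequence with $K\ge2$ and $\delta\log K\to0$, suppose that $G_K(q)$ is bounded. SMC and the greedy sampler can be coupled so that, with probability tending to one, they generate the same particles and the heaviest has $\bar w_t\ge1-\delta/K$ for all $t<T$. Moreover,*
$$\Lambda_t=(1+o_P(1))\frac{r_t(X_{1:t})}{KW_t^{1-1/K}}\quad(t<T),\qquad\Lambda_T=(1+o_P(1))\,\bar r_T.$$

*Proof.* We have $\tau\to0$. By (7), each $\Lambda_t$ is bounded away from zero in probability, and hence so is $\rho_t$. Also $D_t\to0$ in probability and $\mathbb P(\mathcal G_t)\to1$. By (4), with probability tending to one, every generation $t<T$ has exactly one live particle and only live parents are chosen. The other particles then have total normalized weight at most $\delta/K$. Couple the samplers by using the same draws for as long as SMC chooses only the heaviest parent.

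By (4), $\rho_t/Y_t\to1$ in probability. Equivalently, the heaviest particle has mass $(1+o_P(1))N_t$. By (1), $R^k=(1+o_P(1))r_t^k$ at every step, with a factor common to all $k$. This gives the formula for $\Lambda_T$, and $\rho_t=(1+o_P(1))r_t(X_{1:t})/K$ for $t<T$.

When one parent is live, the law of a new particle is within $\delta/K$ in TV of the law of a child of that parent. So $|\max_kU^k-U_t(X_{1:t})|\le\delta/K$, and $|\xi_t-W_t^{1-1/K}|\le\delta$. Since $W_t$ is uniform and $b\to0$, the formula for $\Lambda_t$ follows. ∎

### C.1 Proof of Theorem 3

Near-optimality, Theorem 2(b) and (7) imply that $\Lambda_t\to1$ in probability for all $t$. By Lemma 2 and (9), for $t<T$,
$$\frac{p_t}{\hat q_t}=\frac{r_t}{KW_t^{1-1/K}}\to1\quad\text{in }\hat q\text{-probability}.\tag{10}$$
On the first $T-1$ coordinates, therefore, $\mathrm{TV}(\hat q,p)=\mathbb E_{\hat q}(1-p/\hat q)_+\to0$. It follows that the conditional distances $\mathrm{TV}(\hat q_t,p_t)$ tend to zero in mean.

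*Part 1.* We show that ordering by weight and by score asymptotically agree. Given $X_{1:t-1}$, let $X_t'$ be a second independent draw from $\hat q_t$, and use primes for its values. The law of $(X_{1:t},X_t')$ is within $o(1)$ in TV of the corresponding law under $p$.

By (10), $\log r_t-\log r_t'$ is bounded in probability. On the other hand, $|S_t-S_t'|\ge|F_t-F_t'|/\delta\to\infty$ in probability. So the two orderings of $X_t$ and $X_t'$ agree with probability tending to one. Now
$$|W_t-F_t|\le\mathrm{TV}(\hat q_t,p_t)+\mathbb P(\text{the orderings disagree}\mid X_{1:t}),$$
and the right-hand side tends to zero in mean. Since $W_t$ is uniform, $F_t/W_t\to1$ in probability. Substituting in (10) gives $q_t^*/q_t=r_t/(KF_t^{1-1/K})\to1$ in probability under $\hat q$, and hence under $p$.

*Part 2.* In the greedy sampler, $\bar r_T$ has mean one and tends to one in probability, so it tends to one in $L^1$. Given the prefix, the output's last coordinate has law $\mathbb E\sum_kr_T^k\delta_{x_T^k}/(K\bar r_T)$, whereas $p_T=\mathbb E\sum_kr_T^k\delta_{x_T^k}/K$. Here $\delta_x$ is a point mass. The mean TV distance between these laws is at most $\mathbb E|\bar r_T-1|\to0$. Together with the coupling and $\mathrm{TV}(\hat q,p)\to0$, this proves the claim.

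*Part 3.* Conditioning $\bar r_T-1$ on the prefix and the first draw gives $\mathbb E|r_T^1-1|\le K\,\mathbb E|\bar r_T-1|\to0$. Thus $\int|q_T-p_T|\,dx_T\to0$ in mean under $\hat q$, and hence under $p$. So $q_T/p_T\to1$ in $p$-probability.

For fixed $K$, the density $q^*/p$ is a fixed integrable function of independent uniform ranks. Convergence in $p$-probability therefore implies convergence in $q^*$-probability. Hence $\mathrm{TV}(q,q^*)=\mathbb E_{q^*}(1-q/q^*)_+\to0$. ∎

### C.2 Proof of Proposition 1

Let $H=\prod_{t<T}(r_t(X_{1:t})/K)$. By (9), $\hat q\le K^{T-1}q$ on the first $T-1$ coordinates. Integrating out $x_T$ by Jensen's inequality gives
$$\mathbb E_q(p/q)^2\ge K^{T-1}\,\mathbb EH^2\ge K^{T-1}(\mathbb EH)^2.$$
On the coupling event of Lemma 2, (1) gives $M_T\le(1-\delta)^{-T}H\bar r_T$. Since $\mathbb EM_T=1$, the complementary event contributes $o(1)$ to $\mathbb E\sqrt{M_T}$, by Cauchy–Schwarz. Using Jensen's inequality twice, and $\mathbb E[H\bar r_T]=\mathbb EH$,
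$$e^{-G_K(q)/2}\le\mathbb E\sqrt{M_T}\le(1+o(1))\sqrt{\mathbb EH}+o(1).$$
As the gap is bounded, $\mathbb EH\ge(1-o(1))e^{-G_K(q)}$. ∎

### C.3 Proof of Proposition 2

We have $q_t/q_t^*\to1$ in $p$-probability for every $t\le T$. This follows from Theorem 3 when $K\ge2$, and from Pinsker's inequality when $K=1$. As in C.1, the convergence also holds under any law whose density with respect to $p$ is a fixed function of the ranks.

Put $\alpha=K'/K$. We prove by induction on $t<T$ that one particle of generation $t$ has the following properties:

- its normalized weight tends to one in probability;
- the law of its path is within $o(1)$ in TV of the marginal of $p^{(\alpha)}$;
- its mass is $(1+o_P(1))\prod_{s\le t}(K/K')F_s^{1-1/K}$.

These hold for the root. If they hold at $t-1$, then with probability tending to one all $K'$ new particles have this parent. At its path, $\mathrm{TV}(q_t,q_t^*)\to0$ in mean, so we may couple the new draws to independent draws from $q_t^*$.

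Their ranks are then i.i.d. with a fixed continuous law, and $r_t^k=(1+o_P(1))K(F_t^k)^{1-1/K}$. The variables $\log r_t^k$ are bounded in probability, while $|S_t^k-S_t^j|\ge|F_t^k-F_t^j|/\delta\to\infty$ for $k\ne j$. The highest-scoring particle therefore takes all but $o_P(1)$ of the weight. Its conditional law is $p_t^{(\alpha)}$, and (1) gives its mass. This completes the induction.

At step $T$, the same coupling gives draws from $p_T$ with $r_T^k\to1$ in probability. This proves the claim about the output. It also shows that $M_T$ converges in distribution to
$$\prod_{t<T}\frac K{K'}\,V_t^{(K-1)/K'},$$
where the $V_t$ are independent and uniform. Since $\mathbb EM_T=1$, the variables $\log^+M_T$ are uniformly integrable. Fatou's lemma applied to $-\log M_T$ gives the bound on the gap. ∎

## D Proof of Corollary 1

Gaussian integration gives $S_t=\frac12J_t\|x_t-z_t\|^2+\text{const}$, where
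$$J_T=0,\qquad J_{t-1}=\frac{\theta_1^2A_t}{1+A_t},\qquad A_t=\frac{\theta_2^2}{s^2}+J_t.$$
Each $z_t$ is a linear combination of the observations. Its coefficients and the numbers $J_t$ do not depend on $d$, and $J_t>0$ for $t<T$.

Under $p_t$, the vector $x_t$ is Gaussian with covariance $I_d/(1+A_t)$. Up to a shift, $S_t$ is therefore $\lambda_t/2$ times a noncentral $\chi^2_d$ variable, where $\lambda_t=J_t/(1+A_t)$. For $d\ge4$, its characteristic function has modulus at most
$$(1+\lambda_t^2u^2)^{-d/4}\le(1+d\lambda_t^2u^2/4)^{-1}.$$
By Fourier inversion, its density is at most $1/(\lambda_t\sqrt d)$, for every history. We may take $\delta=\max_{t<T}1/(\lambda_t\sqrt d)$.

The posterior marginal of $x_t$ is $\mathrm{Normal}(\mu_t,\sigma_t^2I_d)$. Here $\sigma_t>0$ does not depend on $d$, and $\mu_t$ is again a fixed linear combination of the observations. Hence
$$\mathrm{Var}_p(S_t)=J_t^2\big(d\sigma_t^4/2+\sigma_t^2\|\mu_t-z_t\|^2\big)=O(d).$$
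So the sequence is diffuse, with $c=3$ for large $d$.

If $\log K/\sqrt d\to\infty$, then Chebyshev's inequality and Theorem 1(a) with $\Delta=\frac12\log K$ give $G_K^*\to0$.

Conversely, suppose that $\log K\le C\sqrt d$ along a subsequence. After a rotation, $S_1$ is the sum of $(\lambda_1/2)\chi^2_{d-1}$ and an independent variable. By the central limit theorem, the posterior probability of any interval of length $(C+1)\sqrt d$ is bounded away from one, uniformly in its location. Theorem 1(b) with $\omega=\sqrt d$ then shows that $G_K^*$ is bounded away from zero along this subsequence. ∎
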